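# Three Clients Suffice: The Price of Fading in Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, the best convergence rate of over-the-air federated learning on nonconvex losses when channel fading is the only source of noise. The setting is that of Wang et al., who analyze AdaGrad and Adam and report an $\mathcal O(1/T)$ rate for the latter. We show that with three or more clients, exact local gradients, Rayleigh fading, and no interference, the minimax squared gradient norm after $T$ rounds is of order $1/\sqrt T$. The lower bound covers every server-side algorithm, needs only a polylogarithmic model dimension, and matches gradient descent in every system parameter. In contrast, the rate $1/T$ is attainable with a single client, or when the server knows the fading. The proof constructs an objective whose unknown part changes the gradient only within a plane, where the fading of two clients masks it.

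**Index Terms**—Federated learning, over-the-air computing, channel fading, nonconvex optimization, lower bound.

## I. Introduction

### A. Motivation

In over-the-air (OTA) federated learning, the clients transmit their gradients simultaneously. The server receives a sum that is weighted by fading and corrupted by interference.

Wang et al. [1] apply adaptive stepsizes to this signal. For AdaGrad-OTA they state the rate $\mathcal O(\ln T/T^{1-1/\alpha})$, where $\alpha\le2$ is the tail index of the interference. For Adam-OTA they state a bound consisting of an $\mathcal O(1/T)$ term and a term that does not decay. How much could a better server gain if the interference were removed altogether?

There is reason to expect a large gain, because fading noise is highly structured. With $N$ clients, the received vector lies exactly in the span of the $N$ local gradients. After $N$ rounds at one model, the server knows this span. Only $N$ numbers remain uncertain, however large the model is. For $N=1$, every round reveals the exact direction of the gradient, and the rate is indeed $1/T$. Lower bounds proved with specially designed noise do not say how many clients it takes to lose this advantage.

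### B. Main Contributions

We show that three clients are enough.

- For every $N\ge3$ and every sufficiently regular fading law, including Rayleigh fading, we determine the interference-free minimax rate under the loss assumptions of [1]. Up to logarithms, it is
$$\min\Big\{dC^2,\ \Delta L,\ \frac{\Delta L}{T}+\frac{\sigma_{\rm c}}{\mu_{\rm c}}\,C\sqrt{\frac{d\,\Delta L}{NT}}\Big\},$$
provided the dimension $d$ is at least of order $\ln^2(NT)$. Here $\Delta$, $L$, and $C$ bound the initial gap, the smoothness, and the gradient entries, and $\mu_{\rm c}$ and $\sigma_{\rm c}^2$ are the mean and variance of the fading.

- The lower bound persists under any independent interference. Hence no algorithm has a guarantee of the form $\mathrm{poly}(d)\,T^{-1/2-\delta}$ with $\delta>0$.

- Like [1], the main theorem assumes smoothness of the global loss only. We show that the rate $1/T$ remains impossible when every local loss is $L$-smooth too.

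### C. Notation

We write $\|\cdot\|_p$ for the $p$-norm. For a differentiable function $\phi$, let $[\phi]_1=\sup_x\|\nabla\phi(x)\|_1$, and let $[\phi]_2$ be the Lipschitz constant of $\nabla\phi$ from the $\infty$-norm to the $1$-norm. Constants in $\mathcal O(\cdot)$ are absolute in the lemmas and proofs unless stated otherwise.

## II. Related Work

Gradient descent over fading channels was analyzed in [2], and with heavy-tailed interference in [3]. Recent OTA schemes such as [4], [5] obtain $\mathcal O(1/\sqrt T)$ bounds for nonconvex losses, in line with the classical analysis of stochastic gradient descent [6]. These are guarantees for particular algorithms.

The closest lower bound is that of Arjevani et al. [7], which builds on Carmon et al. [8]. It shows that $1/\sqrt T$ is optimal for the worst oracle of bounded variance, in a dimension polynomial in $T$. That oracle suppresses the next useful coordinate entirely, except on a rare event whose probability is tuned to the target accuracy. A fixed fading law with a density cannot do this, since every local gradient is present in every round. Finite-sum methods [9] attain the rate $1/T$ for fixed $N$, but they know which summand they observe.

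For exact gradients, Ou, Paudice, and Wang [10] and Zhou, Liu, and Suzuki [11] recently proved that gradient descent has the optimal exponent in fixed dimensions $d\ge6$ and $d\ge7$, respectively. The term $\Delta L/T$ is therefore already known in low dimension under Euclidean smoothness. Our contribution is the fading term.

From [7], [8] we take the plan of chaining stages that must be solved in order. Our reuse of coordinates is in the spirit of Bennett's checkpointing [12], and the Hellinger estimates are standard [13]. The new ingredient is a stage that holds many secret bits but exposes them only within a plane that does not depend on them.

## III. System Model

We use the aggregation model of [1]. Client $n\in\{1,\dots,N\}$ holds a continuously differentiable loss $f_n:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1N\sum_nf_n$. In round $t=0,\dots,T-1$, the server broadcasts $w_t$ and receives
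$$g_t=\frac1N\sum_{n=1}^Nh_{n,t}\nabla f_n(w_t)+\xi_t.\tag{1}$$

The fading coefficients $h_{n,t}$ are i.i.d. across clients and rounds, with mean $\mu_{\rm c}>0$ and variance $\sigma_{\rm c}^2>0$. We put $\rho=\sigma_{\rm c}/\mu_{\rm c}$. The server knows their law but not their values. The interference $(\xi_t)$ is any process independent of the fading and the losses, and it may be zero.

An *algorithm* chooses each $w_t$, and the output $w_T$, as a measurable function of the signals received so far and a random seed. Its memory and computation are unrestricted. It may output a uniformly random past iterate, so our lower bounds also apply to the time-averaged criterion of [1].

## IV. A Hard Instance for Over-the-Air Training

The instance consists of $M=2^\ell$ stages, each protected by a key of $m$ bits, where $m\ge\ell+1$. The server has two ways to pass a stage. It can guess the key, which takes about $2^m$ attempts, or it can read the key through the fading. We set
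$$\nu=\frac1{100m},\qquad D=20(m+1),\qquad P=3D.$$

### A. Smoothed Minimum and Maximum

Let $|a|_\nu=|a|$ if $|a|\ge\nu$, and $|a|_\nu=(a^2+\nu^2)/(2\nu)$ otherwise. Define the *gates*
$$a\wedge b=\frac{a+b-|a-b|_\nu}{2},\qquad a\vee b=\frac{a+b+|a-b|_\nu}{2}.$$
A *formula* is a binary tree of gates, and $\bigwedge$ denotes a fixed balanced tree of $\wedge$ gates. Gates commute with adding a constant, so such constants can be absorbed into the leaves.

Inside leaves we also use $\psi(y)=y\vee(-2)$. This function is nondecreasing, equals $y$ for $y\ge-2+\nu$, and equals $-2$ for $y\le-2-\nu$.

### B. Global Objective

A *block* is a dyadic interval $I=\{i2^k,\dots,(i+1)2^k-1\}\subseteq\{0,\dots,M-1\}$. A block $\{p\}$ of size one is called *stage* $p$. Every block has a *key* $b^I\in\{\pm1\}^m$.

The variable $x\in\mathbb R^{d_0}$, with $d_0=5m(\ell+1)$, is divided into *registers* of length $m$, five for each $k=0,\dots,\ell$. The block $I$ above uses register $(k,\,i\bmod5)$, whose content we denote by $x^I$. Put $y^I_j=b^I_jx^I_j$. We say that $x$ *opens* $I$ if $y^I_j>0$ for all $j$.

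For each stage $p$, define
$$A_p=\bigwedge_{j=1}^m\big(20j+|x^p_j|_\nu\big),\qquad B_p=\bigwedge_{j=1}^m\big(20j-2+2\psi(y^p_j)\big).$$
The function $A_p$ measures depth in the binary tree of sign patterns and does not involve the key. The function $B_p$ will stop progress at the first wrong sign. Let
$$Q_{p,0}=\begin{cases}A_p&\text{if $x$ opens $p$,}\\ A_p\wedge D&\text{otherwise.}\end{cases}$$
On the boundary between the two cases some $x^p_j$ vanishes, so $A_p<D-1$. Thus the formula selected at any point remains valid in a neighborhood of that point.

Larger blocks act as checkpoints that free the registers of earlier stages. For $|I|\ge2$, let
$$S_I=\bigwedge_{j=1}^m2y^I_j,\qquad W_I=\bigwedge_{j=1}^m\big(|I|P+\psi(y^I_j)\big).$$
With $I$ the block of size $2^k$ containing $p$, define
$$Q_{p,k}=S_I\vee(W_I\wedge Q_{p,k-1}),\qquad U=\bigwedge_{p=0}^{M-1}(pP+Q_{p,\ell}).\tag{2}$$
We call $pP+Q_{p,\ell}$ *branch* $p$ of $U$. The leaves of $S_I$ and $W_I$ *belong to* $I$, and those of $Q_{p,0}$ belong to stage $p$.

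Set $H=U$ where $U\ge MP$. Elsewhere, with $p=\lfloor U/P\rfloor$ and $\tau=U-pP$, set
$$H=pP+\Big(\tau\wedge\big(B_p\vee(2\tau-2D)\big)\Big).\tag{3}$$
The objective is
$$F(x)=\frac1{2d_0}\sum_{i=1}^{d_0}|x_i|_\nu-\big(H(x)\wedge(MP+1)\big).\tag{4}$$

### C. Local Losses

The current key will affect $\nabla F$ in only two directions. One is $\nabla U$. The other is the coordinate at the current depth, which we express as a gradient as follows.

Fix smooth, compactly supported functions $\chi,\zeta:\mathbb R\to\mathbb R$. We require that $\chi=1$ on $[-8,8]$, that $\chi=0$ outside $[-9,9]$, and that $\zeta(a)=a$ on $[-4,4]$. Put
$$Z=\sum_{p=0}^{M-1}\sum_{j=1}^m\chi(U-pP-20j)\,\zeta(x^p_j),\qquad \bar U=U\wedge(MP+1).\tag{5}$$

Divide the clients into groups $G_1$ and $G_2$ of size $n_0=\lfloor N/3\rfloor$, and a group $G_3$ of size $n_1=N-2n_0$. For a parameter $s\ge0$, let
$$F_n=\begin{cases}s\bar U,&n\in G_1,\\ sZ,&n\in G_2,\\ (NF-n_0s\bar U-n_0sZ)/n_1,&n\in G_3.\end{cases}\tag{6}$$
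The average of these losses is $F$.

## V. Convergence Analysis

This section states the results. The proofs are in the appendix.

### A. Preliminaries

The first three assumptions are those of [1], with the initial gap made explicit. Fix $\alpha\in(1,2]$.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** $\|\nabla f_n(w)\|_\infty\le C$ for all $n$ and $w$.

**Assumption 3.** $\|\nabla f(w)-\nabla f(w')\|_\alpha\le L\|w-w'\|_\alpha$ for all $w,w'$.

The last assumption says that a small shift of a fading coefficient is hard to detect. Let $\omega(v)=v\ln(e+1/v)$, with $\omega(0)=0$. This function is concave and increasing.

**Assumption 4.** We have $\rho^2\le N$, and $(h_{n,t}-\mu_{\rm c})/\sigma_{\rm c}$ has a density $\varphi$ such that, for some $\kappa$ and all $\delta\in\mathbb R$,
$$\int\sqrt{\varphi(a)\varphi(a+\delta)}\,da\ge1-\kappa\,\omega(\delta^2).$$

Rayleigh fading satisfies Assumption 4, and the density condition holds whenever the Fisher information is finite (Appendix H).

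**Definition 1.** The *minimax risk* is $\mathcal R_T=\inf\sup\mathbb E\|\nabla f(w_T)\|_2^2$. The infimum is over algorithms, and the supremum is over losses satisfying Assumptions 1–3. We also write
$$V=\frac{\rho^2dC^2}{N},\qquad\Psi=\min\Big\{dC^2,\ \Delta L,\ \frac{\Delta L}T+\sqrt{\frac{\Delta LV}T}\Big\}.$$

**Definition 2.** The *weight* of a node in a formula is the derivative of the output with respect to the value of that node. A node is *active* if its weight is positive.

### B. Lower Bound for Three or More Clients

The formulas for $U$ and $B_p$ have depth at most $4m$, so the following lemma applies to them.

**Lemma 1.** *Consider a formula of depth at most $5m$.*

*(a) We have $a\wedge b\le\min(a,b)$ and $a\vee b\ge\max(a,b)$, with equality if $|a-b|\ge\nu$. Replacing all gates by exact minima and maxima changes the output by at most $1/20$.*

*(b) The leaf weights are nonnegative and sum to one. Ancestors of an active node are active, and the value of an active node is within $1/20$ of the output.*

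*(c) Suppose some leaves exceed the output by more than $1/20$. Replacing them by other values with the same property leaves the output unchanged.*

*Proof:* See Appendix A. ∎

The next two lemmas show that $F$ is smooth and has no approximately stationary point until all stages are passed.

**Lemma 2.** *For every choice of keys, $F(0)-\inf F\le2MP$ and $[F]_2=\mathcal O(m^2)$. Each $F_n$ is bounded below, with $[F_n]_1=\mathcal O(1+s)$ and $[F_n]_2=\mathcal O((1+s)m^2)$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *If $U(x)<MP$, then $\|\nabla F(x)\|_\infty\ge1/(2d_0)$.*

*Proof:* See Appendix C. ∎

We now come to the central property. Let $\mathcal K_p$ be the collection of keys of the blocks contained in $\{0,\dots,p-1\}$. Call $x$ *$p$-locked* if it opens no block containing $p$.

**Lemma 4.** *For each stage $p$ there are measurable vector fields $u,z,v$ on $\mathbb R^{d_0}$, determined by $\mathcal K_p$, and measurable functions $a_1,a_2:\mathbb R^{d_0}\to[-2,2]$, determined by $(\mathcal K_p,b^p)$, with the following property. At every $p$-locked point, $U<MP$ and*
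$$\nabla\bar U=u,\qquad\nabla Z=z,\qquad\nabla F=v+a_1u+a_2z.\tag{7}$$

*Proof:* See Appendix D. ∎

By (6) and (7), the current key acts on the received signal exactly like a small shift of the fading in $G_1$ and $G_2$. To exploit this, fix an integer $1\le R\le T$, the number of rounds a stage should last. Let $M$ be the least power of two with $MR\ge2(T+1)$, and set
$$m=2\lceil\log_2(8NT)\rceil,\qquad s=\frac{20}{\rho}\sqrt{c_\kappa Nm(R-1)},\tag{8}$$
where $c_\kappa$ is a sufficiently large constant depending only on $\kappa$. Then $M\le8T/R$, $\ell+1\le m$, and $d_0\le5m^2$.

**Lemma 5.** *Let $N\ge3$ and let Assumption 4 hold. For every algorithm there are keys for which, on the losses (6), the output satisfies $U(x_T)<MP$ with probability at least $1/4$.*

*Proof:* See Appendix E. ∎

Rescaling this instance gives the main result.

**Theorem 1.** *Let $N\ge3$, let Assumption 4 hold, and let $d\ge5m^2$ with $m$ as in (8). For every interference process, including $\xi_t\equiv0$,*
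$$\mathcal R_T\ge\frac{c\,\Psi}{\ln^7(NT)},$$
*where $c>0$ depends only on $\kappa$.*

*If every $f_n$ is also required to satisfy Assumption 3, the minimax risk is still at least $c'\,T^{-2/3}/\ln^8(NT)$, where $c'>0$ does not depend on $T$ or $d$.*

*Proof:* See Appendix F. ∎

**Remark 1.** *Fix $\Delta,L,C$, and take $N=3$, Rayleigh fading, and $d=5m^2$. Every polynomial in $d$ is then polylogarithmic in $T$, so no guarantee $\mathrm{poly}(d)\,T^{-1/2-\delta}$ is possible. The constants in [1] are polynomial in $d$. Among bounds of this kind, the exponent stated there for AdaGrad-OTA at $\alpha=2$ cannot be improved. The non-decaying term in the bound for Adam-OTA cannot be dropped, even without interference.*

**Remark 2.** *The proof remains valid if the server is told the fading of every client in $G_3$. The remaining noise then has rank at most two at every point. For $N=3$, two unknown scalars per round cause the entire slowdown.*

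### C. Matching Upper Bound

The following bounds use the standard argument of [6]. We include them to show what is tight.

**Theorem 2.** *Let $\xi_t\equiv0$.*

*(a) For every $N$, $\mathcal R_T\le3\Psi$.*

*(b) For $N=1$, $\mathcal R_T\le2(1+\rho^2)\Delta L/T$.*

*(c) If the fading has a density, the server observes every $h_{n,t}$, and $T\ge N$, then the risk $2\Delta L/\lfloor T/N\rfloor$ is attainable.*

*Proof:* See Appendix G. ∎

**Remark 3.** *Wang et al. infer from their upper bound that larger models, more variable fading, and fewer clients slow down training. Theorems 1 and 2 show that, for $N\ge3$, these effects hold for the best algorithm and enter through $\rho\sqrt{d/N}$. The benefit of more clients does not extend down to $N=1$, which has a better exponent.*

## VI. Conclusion

We have determined the minimax rate of nonconvex OTA federated learning under fading alone, up to logarithmic factors, for three or more clients and at least polylogarithmic dimension. Although the noise of three clients is confined to a subspace that the server can identify exactly, it costs as much as the worst noise of the same variance.

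We have not settled the case $N=2$, the exact rate for individually smooth losses, or the limit $T\to\infty$ at fixed $d$. With nonzero interference, our lower bound holds, but we do not claim that it is tight.

## Appendix

### A. Proof of Lemma 1

We have $|a|\le|a|_\nu\le|a|+\nu/2$, so each gate is within $\nu/4$ of its exact counterpart. Its two partial derivatives are nonnegative and sum to one. An input with a positive partial derivative is within $\nu$ of the gate's output. Parts (a) and (b) follow by induction on the depth, since $5m\nu=1/20$.

For (c), move the leaves linearly to their new values over the time interval $[0,1]$. The set of times at which the output has its original value is closed and contains $0$. Near any such time, the moving leaves are inactive by (b), so the output is locally constant. The set is therefore also open, and it equals $[0,1]$.

### B. Proof of Lemma 2

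Comparison with exact gates gives
$$Q_{p,k}\ge19,\quad U\ge19,\quad B_p\ge13,\quad W_I\ge|I|P-3.\tag{9}$$
Thus (3) reduces to $H=U$ when $\tau\le12$ or $\tau\ge2D+1$. The pieces of $H$ therefore agree near the level sets $U\in P\mathbb Z$. We also have $12\le H\le U$, and
$$H=pP+(\tau\wedge B_p)\qquad\text{whenever }\tau\le D+1.\tag{10}$$
It follows that $F(0)\le0$ and $F\ge-(MP+1)$, which bounds the gap.

Suppose both inputs of a gate satisfy $[\cdot]_1\le K_1$ and $[\cdot]_2\le K_2$. The gradient of the output is a convex combination of the input gradients. Its coefficient is a $1/(2\nu)$-Lipschitz function of the difference of the inputs. Hence the output satisfies $[\cdot]_1\le K_1$ and $[\cdot]_2\le K_2+2K_1^2/\nu$.

Every leaf of $U$ or $B_p$ has $[\cdot]_1\le2$ and $[\cdot]_2=\mathcal O(m)$, and the depth is $\mathcal O(m)$. So $U$, $\bar U$, $H$, and $F$ have $[\cdot]_1=\mathcal O(1)$ and $[\cdot]_2=\mathcal O(m^2)$. These bounds hold near every point, and hence globally.

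Locally at most one summand of $Z$ is nonzero, so the product rule gives the same bounds for $Z$. Both $\bar U$ and $Z$ are bounded. The claims about $F_n$ follow from (6) and $n_1\ge N/3$.

### C. Proof of Lemma 3

Fix $x$, and let $p=\lfloor U/P\rfloor$ and $\tau=U-pP$. Since $H\le U<MP$, the truncation in (4) has no effect near $x$.

*Step 1: the relevant blocks use distinct registers.* Let $I=\{i2^k,\dots,(i+1)2^k-1\}$ with $k<\ell$. Suppose a leaf belonging to $I$ is active in branch $q\in I$ of $U$. Let $J$ be the block of size $2^{k+1}$ containing $I$, and put $\tau'=U-qP$.

The nodes $Q_{q,k}$, $W_J\wedge Q_{q,k}$, and $Q_{q,k+1}$ are active, so each is within $1/20$ of $\tau'$. Therefore
$$\tau'>0,\qquad S_J\le\tau'+\tfrac1{20},\qquad W_J\ge\tau'-\tfrac1{20}.$$
With $y=\min_jy^J_j$, the last two inequalities give
$$2y\le\tau'+\tfrac1{10},\qquad\tau'\le2^{k+1}P+\max(y,-2)+\tfrac1{10}.$$
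Combining them yields $\tau'\le2^{k+2}P+2$. Since $i2^k\le q\le(i+1)2^k-1$, we obtain
$$i2^kP\le U<(i+5)2^kP.\tag{11}$$

For each $k$, only five consecutive indices $i$ satisfy (11). Stage $p$ satisfies it with $k=0$, and there is only one block of size $2^\ell$. Hence, among stage $p$ and the blocks with an active leaf, different blocks use different registers. Choose $\theta\in\{\pm1\}^{d_0}$ that agrees with the key of each of these blocks on its register.

*Step 2: leaves with the wrong sign do not contribute.* By (3),
$$\nabla H=\lambda\nabla U+\lambda'\nabla B_p,\qquad\lambda,\lambda'\ge0,\quad\lambda+\lambda'\ge1.$$
Call a leaf of $Q_{q,0}$ *bad* if it is the constant $D$, or if it is $20j+|x^q_j|_\nu$ with $y^q_j\le\nu$. We claim that $\lambda=0$ if a bad leaf is active in $U$.

In that event, either $x$ does not open $q$, or some $|x^q_j|\le\nu$. Both cases give $Q_{q,0}\le D$. Since $Q_{q,0}$ is active, $0<U-qP<D+1$. So $q=p$, and (10) applies.

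- If the active bad leaf is $D$, then $\tau\ge D-1/20$. Also, some $y^p_j\le0$, so $B_p\le20m-2$.
- If it is the $j$-th leaf, then $\tau\ge20j-1/20$ and $B_p\le20j-2+2\nu$.

Either way $B_p<\tau-1$, so $\lambda=0$.

*Step 3: a descent direction.* By Steps 1 and 2, $\nabla H$ is a nonnegative combination of leaf gradients with total weight at least one. Near $x$, each contributing leaf equals a constant plus $a\theta_ix_i$ or $a\psi(\theta_ix_i)$, for some $i$ and some $a\in\{1,2\}$. In particular, $\theta_i\partial_iH\ge0$ for every $i$.

If $\theta_ix_i\le-1$ for some $i$, then (4) gives $\theta_i\partial_iF\le-1/(2d_0)$. Otherwise every contributing leaf has slope at least one in $\theta_ix_i$. Then $\langle\theta,\nabla F\rangle\le\frac12-1=-\frac12$. In both cases $\|\nabla F\|_\infty\ge1/(2d_0)$.

### D. Proof of Lemma 4

*Step 1: removing the later keys.* Obtain $U^{(p)}$ from (2) by four replacements:

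1. Replace branch $p$ by $pP+(A_p\wedge D)$.
2. In each branch $q<p$, replace $S_I$ by $0$ for every block $I$ containing both $q$ and $p$.
3. In the same places, replace $W_I$ by $|I|P$.
4. Replace each branch $q>p$ by $(p+1)P$.

The function $U^{(p)}$ is determined by $\mathcal K_p$, and everywhere
$$19\le U^{(p)}\le pP+\min(A_p,D).\tag{12}$$

We claim that $U=U^{(p)}$ near any $p$-locked point. Near such a point, $Q_{p,0}=A_p\wedge D$, and $S_I<1$ for every larger block $I\ni p$. By (9) and Lemma 1(a), the first two replacements change nothing. In particular, $U\le pP+D$ there.

If $I$ contains both $q$ and $p$, then $q+|I|\ge p+1$, so $qP+W_I\ge(p+1)P-3$. Thus the nodes in the last two replacements, including their branch offsets, exceed $U$ by more than one, and so do their new values. Lemma 1(c), applied with these nodes as leaves, proves the claim.

Define $H^{(p)}$, $F^{(p)}$, and $Z^{(p)}$ by substituting $U^{(p)}$ for $U$ in (3)–(5). They agree with $H$, $F$, and $Z$ near $p$-locked points, where also $\bar U=U<MP$. Put $u=\nabla U^{(p)}$ and $z=\nabla Z^{(p)}$. Both are determined by $\mathcal K_p$.

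*Step 2: decomposing $\nabla F^{(p)}$ at an arbitrary point.* If $U^{(p)}<pP$, then $\nabla F^{(p)}$ involves only $\mathcal K_p$. Take $v=\nabla F^{(p)}$ and $a_1=a_2=0$.

Otherwise $\tau=U^{(p)}-pP$ lies in $[0,D]$. Let $v$ be the gradient of the first term of (4). By (10),
$$\nabla F^{(p)}=v-\lambda u-(1-\lambda)\nabla B_p\qquad\text{for some }\lambda\in[0,1].$$
Take $a_1=-\lambda$. If the last term vanishes, take $a_2=0$.

If it does not, consider any leaf $j$ of $B_p$ that is active in $\tau\wedge B_p$ and has a nonzero gradient. Write $y=y^p_j$. Then $y>-2-\nu$, and Lemma 1(b) and (12) give
$$20j-2+2\psi(y)-\tfrac1{20}\ \le\ \tau\ \le\ 20j+|y|_\nu.$$
These inequalities force $|y|<3$ and $|\tau-20j|<8$. Hence $j$ is unique, and $Z^{(p)}=x^p_j$ in a neighborhood of the point. It follows that $\nabla B_p=az$ with $|a|\le2$. Take $a_2=-(1-\lambda)a$.

### E. Proof of Lemma 5

The algorithm can generate the interference from its own seed, so assume $\xi_t\equiv0$. Draw all keys independently and uniformly. Extend the algorithm's points $x_0,\dots,x_T$ to an infinite sequence by repeating $x_T$.

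We analyze an *idealized run* with a counter $p$, initially $0$. When a point is submitted, the counter increases by one if that point opens stage $p$. If the counter reaches $M$, the run ends. Otherwise the point is *charged* to the updated stage $p$. It is answered using (1) and (6), with the gradients replaced by the right-hand sides of (7) for stage $p$, whether or not the point is $p$-locked.

*Step 1: charged points are locked.* Consider the event that $x_t$ is charged to $p$. This event, and the value of $x_t$ on it, are determined by the seed, the fading, $\mathcal K_p$, and $b^p$. Given the event, $x_t$ therefore opens each of the $\ell$ larger blocks containing $p$ with probability $2^{-m}$.

A point charged to $p$ can open stage $p$ itself only if it has just moved the counter from $p-1$ to $p$. That event and that point are independent of $b^p$.

Hence the probability that one of $x_0,\dots,x_T$ is charged to a stage $p$ without being $p$-locked is at most
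$$(T+1)(\ell+1)2^{-m}\le\tfrac14.$$
Here we used $\ell+1\le m\le2^{m/2}$ and $2^{m/2}\ge8NT$.

*Step 2: each stage is slow.* Condition on the seed, on $\mathcal K_p$, and on the run up to the moment the counter reaches $p$. The key $b^p$ is still uniform. We claim that at least $R$ points are charged to $p$ with probability at least $1/2$.

Start with the point that moved the counter, or with $x_0$ if $p=0$. Generate $R$ successive points, using the rule of stage $p$ for all $R-1$ answers. It suffices to show that, with probability at least $1/2$, none of them opens $p$. This is immediate for $R=1$, so let $R\ge2$.

Write $\bar h$ for the average fading in $G_3$, and put $\delta_i=N\bar ha_i/(n_0s)$. An answer $g$ satisfies
$$Ng=s\sum_{n\in G_1}(h_n+\delta_1)\,u+s\sum_{n\in G_2}(h_n+\delta_2)\,z+\bar h\,(Nv-n_0su-n_0sz).\tag{13}$$
Thus $g$ is a function of the point and of the *shifted fading vector*, whose entries are $h_n+\delta_1$ on $G_1$, $h_n+\delta_2$ on $G_2$, and $h_n$ on $G_3$. This function does not involve $b^p$.

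Compare with a reference experiment in which $\delta_1=\delta_2=0$. There the $R$ points are independent of $b^p$, so one of them opens $p$ with probability at most $R2^{-m}\le1/4$.

Now fix $b^p$ and any history. Since $N\le5n_0$, we have $|\delta_i|\le10|\bar h|/s$. Also,
$$\mathbb E\bar h^2=\mu_{\rm c}^2(1+\rho^2/n_1)\le4\mu_{\rm c}^2.$$
The Hellinger affinity of two densities is the integral of the square root of their product. Given the fading in $G_3$, the other entries are independent in both experiments, so their affinities multiply. By Assumption 4 and Jensen's inequality, the two laws of the next shifted fading vector have affinity at least $1-\iota$, where
$$\iota=N\kappa\,\omega\Big(\frac{400}{\rho^2s^2}\Big)=\frac{\kappa\ln\big(e+c_\kappa Nm(R-1)\big)}{c_\kappa m(R-1)}\le\frac1{32(R-1)}.$$
The last inequality holds for large $c_\kappa$, because $NmR\le2^m$.

Integrating out the rounds from last to first shows that the laws of the $R-1$ vectors have affinity at least $(1-\iota)^{R-1}\ge31/32$. Their total variation distance is therefore at most $\sqrt{1-(31/32)^2}<1/4$ [13, Section 2.4]. Averaging over $b^p$ proves the claim.

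*Step 3: returning to the true run.* By Step 2, the number of stages that are either never reached or charged at least $R$ points stochastically dominates a $\mathrm{Binomial}(M,1/2)$ variable. It is thus at least $M/2$ with probability at least $1/2$. In that case, either the run never ends, or at least $MR/2\ge T+1$ points are charged before it does.

Together with Step 1, this shows that with probability at least $1/4$, each of $x_0,\dots,x_T$ is charged to a stage for which it is locked. On this event, Lemma 4 and induction on $t$ show that the true run with the same keys, seed, and fading produces the same points. In particular, $U(x_T)<MP$. Some fixed choice of keys attains at least the average probability.

### F. Proof of Theorem 1

Let $r=\lfloor d/d_0\rfloor\ge d/(10m^2)$, and choose $d_0$ disjoint sets of $r$ coordinates. Let $\Pi:\mathbb R^d\to\mathbb R^{d_0}$ sum the entries in each set and divide by $\sqrt r$. Then $\Pi^\top$ preserves the Euclidean norm and divides the $\infty$-norm by $\sqrt r$. The induced $\alpha$-norms of $\Pi$ and $\Pi^\top$ are $r^{1/2-1/\alpha}$ and $r^{1/\alpha-1/2}$, whose product is one.

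For $\epsilon,\beta>0$, define
$$f_n(w)=\frac{\epsilon^2}{\beta}F_n\Big(\frac\beta\epsilon\Pi w\Big),\qquad\text{so that}\qquad\nabla f_n=\epsilon\,\Pi^\top\nabla F_n.$$
Any algorithm for these losses yields an algorithm for (6). By Lemmas 3 and 5, some choice of keys gives
$$\mathbb E\|\nabla f(w_T)\|_2^2\ge\frac{\epsilon^2}{16d_0^2}\ge\frac{\epsilon^2}{400m^4}.\tag{14}$$

By Lemma 2, there is an absolute constant $c_0$ such that Assumptions 1, 2, and 3 follow, respectively, from
$$\frac{c_0mT\epsilon^2}{R\beta}\le\Delta,\qquad\frac{c_0(1+s^2)m^2\epsilon^2}{d}\le C^2,\qquad c_0m^2\beta\le L.\tag{15}$$
Take $\beta=L/(c_0m^2)$. By (8), the conditions (15) hold with
$$\epsilon^2=\frac{c_1}{m^3}\min\Big\{dC^2,\ \frac{\Delta LR}{T},\ \frac V{R-1}\Big\},\tag{16}$$
where $c_1>0$ depends only on $\kappa$, and the last entry is omitted if $R=1$.

Let $R_*=\sqrt{VT/(\Delta L)}$, and choose $R=\min\{T,\lceil R_*\rceil\}$. The third entry in $\Psi$ equals $(1+R_*)\Delta L/T$.

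- If $R_*\le1$, then $R=1$, and the minimum in (16) is $\min\{dC^2,\Delta L/T\}$.
- If $R_*>1$, then $V/(R-1)\ge R_*\Delta L/T$ and $\Delta LR/T\ge\min\{\Delta L,R_*\Delta L/T\}$.

In both cases the minimum in (16) is at least $\Psi/2$. Since $m=\mathcal O(\ln(NT))$, inequality (14) proves the first claim.

For the second claim, take $\beta=L/(c_0(1+s)m^2)$. With $c_0$ large enough, Lemma 2 shows that every $f_n$ satisfies Assumption 3. Choose $R=\lceil T^{2/3}\rceil$, and let constants now depend on $\Delta,L,C,N,\rho,\kappa$. Then $s=\mathcal O(T^{1/3}\sqrt m)$, so (15) holds with $\epsilon^2=c_2T^{-2/3}m^{-4}$ for a small constant $c_2>0$. Substituting into (14) completes the proof.

### G. Proof of Theorem 2

The Hessian of any mollification of $f$ is symmetric and has induced $\alpha$-norm at most $L$, so its eigenvalues lie in $[-L,L]$. Hence $f$ is also $L$-smooth in the Euclidean norm.

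(a) The output $0$ satisfies $\|\nabla f(0)\|_2^2\le\min\{dC^2,2\Delta L\}$.

Next, $g_t/\mu_{\rm c}$ is conditionally unbiased for $\nabla f(w_t)$, with total variance at most $V$. Starting from $0$, the update $w_{t+1}=w_t-\eta g_t/\mu_{\rm c}$ with $\eta\le1/L$ satisfies
$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\frac\eta2\mathbb E\|\nabla f(w_t)\|_2^2+\frac{L\eta^2V}2.\tag{17}$$
A uniformly random iterate therefore has risk at most $2\Delta/(\eta T)+L\eta V$. The choice $\eta=\min\{1/L,\sqrt{2\Delta/(LVT)}\}$ bounds this by $2\Delta L/T+2\sqrt{2\Delta LV/T}$.

(b) For $N=1$, the conditional second moment of $g_t/\mu_{\rm c}$ is $(1+\rho^2)\|\nabla f(w_t)\|_2^2$. With $\eta=1/(L(1+\rho^2))$, inequality (17) holds without its last term.

(c) Broadcast the same model for $N$ rounds. The $N\times N$ fading matrix is almost surely invertible, so the server recovers every local gradient. It can thus take $\lfloor T/N\rfloor$ exact gradient steps of size $1/L$.

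### H. Verification of Assumption 4

With $q=\sqrt\varphi$, one minus the affinity in Assumption 4 equals $\frac12\int(q(a+\delta)-q(a))^2\,da$. If the Fisher information $J=4\int(q')^2$ is finite, this is at most $J\delta^2/8$ by the Cauchy–Schwarz inequality.

For Rayleigh fading, $\rho^2=4/\pi-1<1$. An affine change of variable alters only $\kappa$, so take $q(a)=\sqrt a\,e^{-a^2/4}$ for $a>0$, and $q(a)=0$ otherwise. By symmetry, assume $\delta>0$. The case $\delta>1$ is trivial for $\kappa\ge1$.

For $\delta\le1$, the integral over $a\le\delta$ is $\mathcal O(\delta^2)$. The integral over $a>\delta$ is at most $\delta^2\int_\delta^\infty(q')^2$. This is $\mathcal O(\delta^2\ln(e/\delta))$, because $q'(a)^2=\mathcal O(1/a)$ near zero. Both parts are $\mathcal O(\omega(\delta^2))$.
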